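# HOW MANY SIGN PATTERNS CAN BASIS PURSUIT RECOVER ON EVERY SUPPORT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Whether basis pursuit recovers a real signal is decided by its support and its signs. We ask how many of the $2^L$ sign patterns an $M\times N$ matrix can accommodate on every support of size $L$, when the patterns may vary freely with the support. It is known that two patterns can be had with $2L+1$ rows, and that all patterns require order $L\Lambda$ rows, where $\Lambda=\ln(N/L)$. We prove that every matrix has a support carrying at most $\exp O(1+M(1+\ln\Lambda)/\Lambda)$ patterns of $\ell_1$-optimal vectors. We also construct matrices that attain this exponent up to a factor $O(1+\ln\Lambda)$, as far as the trivial limit $2^L$ allows. Consequently, recovering even $2^{\varepsilon L}$ patterns on each support requires at least order $L\Lambda/\ln\Lambda$ rows. Well below this number, there is a support on which no $\ell_1$-regularized estimate gets appreciably more than half of a random sign pattern right. The results extend to total variation.

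## 1. INTRODUCTION

Let $\mathbf A\in\mathbb R^{M\times N}$, and let $\mathbf x\in\mathbb R^N$ have $L$ nonzero entries. Basis pursuit [1] attempts to recover $\mathbf x$ from $\mathbf A\mathbf x$ by solving

$$\min\ \|\mathbf z\|_1\ \text{ subject to }\ \mathbf A\mathbf z=\mathbf A\mathbf x\qquad(\ell_1\text{ problem})\tag{1}$$

Malioutov, Çetin and Willsky [2, Theorem 6] showed that the outcome does not depend on the magnitudes of the nonzero entries. Their Figure 1 displays one support on which the signs $(+,+,+)$ are recovered and the signs $(+,-,-)$ are not. Each support thus carries a definite number of successful patterns. How large can this number be made on all supports at once?

The two extreme cases are understood. Recovery of all patterns on all supports is possible with $O(L\ln(eN/L))$ rows [3, 4], and this order is necessary, by results of Linial and Novik [5] and of Foucart, Pajor, Rauhut and Ullrich [6, Lemma 2.4]. In contrast, $2L+1$ rows suffice for the two constant patterns on all supports, however large $N$ is [7, 8].

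The dependence on $N$ also disappears if we give up a small fraction of the supports. Low-frequency Fourier data recover all signals on well-separated supports [9], so $O(L^2)$ rows handle most supports. One might expect a similar saving from giving up a small fraction of the signs. Random signs on an arbitrary support are a standard signal model [10].

We show that there is almost no such saving, even if we give up all but an exponentially small fraction of the signs. The known lower bounds do not yield this. Those of [5, 6] assume that every pattern succeeds, and are contradicted by a single failure. That of [11] assumes stable recovery of signals that are not exactly sparse. We are not aware of earlier work on the number of patterns on the worst support.

Our proof, like those of [5, 6], packs translates in the manner of Danzer and Grünbaum [12]. Here the packing takes place among pairs of dual certificates, and the bad support is read off from such a pair.

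Section 3 contains the main bound, and Section 4 applies it to random signs and noisy data. Section 5 gives constructions, and Section 6 treats sparsity after a transformation. We have not optimized the constants.

## 2. OPTIMAL AND EXACT SIGN PATTERNS

We call $\mathbf x$ *optimal* if it is a minimizer of (1), and *exact* if it is the only minimizer. The *pattern* of $\mathbf x$ is $\operatorname{sign}(\mathbf x)\in\{-1,0,1\}^N$. A *certificate* for $\mathbf x$ is a vector $\mathbf g$ in the row space of $\mathbf A$ such that $\|\mathbf g\|_\infty\le1$ and $g_i=\operatorname{sign}(x_i)$ whenever $x_i\ne0$.

**Lemma 1 (Certificates)** *A vector is optimal if and only if it has a certificate. It is exact if and only if the columns of $\mathbf A$ on its support are independent and it has a certificate with $|g_i|<1$ off its support.*

The first statement is the subgradient condition for (1). For the second, see [13, 14]. Both properties depend only on the pattern, so we may speak of optimal and exact patterns. Our object of study is

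$$P_L(\mathbf A)=\min_{|I|=L}\ \#\{\text{optimal patterns with support } I\}.\tag{2}$$

Geometrically, a nonzero pattern $\mathbf s$ is optimal when the signed columns $s_i\mathbf a_i$ on its support lie in a common proper face of $\operatorname{conv}\{\pm\mathbf a_1,\dots,\pm\mathbf a_N\}$. An upper bound for optimal patterns is also one for exact patterns.

Throughout, $N\ge eL$, and we write

$$\Lambda=\ln\frac NL,\qquad \beta=6+16(M+1)\,\frac{1+\ln\Lambda}{\Lambda}.\tag{3}$$

## 3. A SUPPORT WITH FEW SIGN PATTERNS FOR GENERAL OVERCOMPLETE BASES

We prove somewhat more than a bound on (2). The theorem also covers optimal vectors that miss part of the support or extend beyond it.

**Theorem 1 (A support with few patterns)** *For every $\mathbf A\in\mathbb R^{M\times N}$ there are a set $I$ of $L$ indices and a list $\mathcal S\subset\{-1,1\}^I$, with $|\mathcal S|\le2^\beta$, such that the following holds. If $\mathbf z$ is optimal and has at least $L/2$ nonzero entries in $I$, then some $\mathbf s\in\mathcal S$ satisfies $s_i=\operatorname{sign}(z_i)$ for all $i\in I$ with $z_i\neq0$. In particular,*

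$$P_L(\mathbf A)\le2^\beta.$$

The idea is to take two bounded vectors in the row space, and to look at the indices where both are close to $1$ or both are close to $-1$. This defines a reference pattern. For a suitably weighted pair, a certificate that matches the reference pattern at $k$ typical indices has few possibilities at the remaining ones. But every pattern on these indices, or its negative, matches the reference pattern in many places.

**Proof.** Let $E\subset\mathbb R^N$ be spanned by the rows of $\mathbf A$ and the all-ones vector $\mathbf 1$. Let $m=\dim E\le M+1$ and $B=E\cap[-1,1]^N$. All certificates lie in $B$. Normalize Lebesgue measure on $E$ so that $\operatorname{vol}(B)=1$. Put

$$\tau=\Lambda^{-2},\qquad k=\left\lceil\frac{2m\ln(4/\tau)}{\Lambda}\right\rceil,\qquad h=\left\lceil\frac L4\right\rceil.$$

We will find a list of size at most

$$4\cdot16^k\,e^{3m\sqrt\tau}.\tag{4}$$

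This suffices, since the binary logarithm of (4) is at most

$$6+\frac m\Lambda\,\bigl(16\ln\Lambda+8\ln4+3\log_2e\bigr)\le\beta.$$

If $k>h$, then $2^L\le16^k$, and we can list all sign vectors. So assume $k\le h$.

*Step 1: reduction to separated sets.* Call a subset of $B$ *separated on* an index set $R$ if any two distinct members differ by at least $1$ in some coordinate in $R$. Such a set has at most $3^{|R|}$ members. For $|I|=L$, call $\mathbf g\in B$ *saturated on* $I$ if $|g_i|=1$ for at least $L/2$ indices $i\in I$. Let $G_I$ be a largest set that is separated on $I$ and consists of vectors saturated on $I$.

If $\mathbf z$ is as in the theorem, any certificate $\mathbf g$ for it is saturated on $I$. By maximality, some $\mathbf g'\in G_I$ has $|g_i-g_i'|<1$ for all $i\in I$. Then $g_i'$ has the sign of $z_i$ at each $i\in I$ with $z_i\ne0$. The sign vectors of the members of $G_I$, restricted to $I$ and with zeros replaced by $+1$, therefore form a valid list. It remains to show that $P=\min_{|I|=L}|G_I|$ is at most (4).

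*Step 2: pairs with a large common pattern.* For each pattern $\mathbf t$ with exactly $k$ nonzero entries, define the convex set

$$F_{\mathbf t}=\{\mathbf u\in B:\ t_iu_i>1-\tau/2\ \text{ whenever } t_i\ne0\}.$$

For $\mathbf u,\mathbf v\in B$, define a pattern $\boldsymbol\sigma$ as follows. Set $\sigma_i=1$ if $u_i$ and $v_i$ both exceed $1-\tau/2$, set $\sigma_i=-1$ if both are below $-(1-\tau/2)$, and set $\sigma_i=0$ otherwise. Let $T$ be its support and $n=n(\mathbf u,\mathbf v)=|T|$.

We have $\mathbf u,\mathbf v\in F_{\mathbf t}$ precisely when $\mathbf t$ is the restriction of $\boldsymbol\sigma$ to a $k$-element subset of $T$. Hence

$$Z:=\sum_{\mathbf t}\operatorname{vol}(F_{\mathbf t})^2=\int_{B\times B}\binom nk\,d\mathbf u\,d\mathbf v.\tag{5}$$

If the nonzero entries of $\mathbf t$ are all positive, then $F_{\mathbf t}$ contains $(1-\tau/4)\mathbf 1+(\tau/4)\mathbf w$ for every $\mathbf w\in E$ with $\|\mathbf w\|_\infty<1$. Its volume is therefore at least $(\tau/4)^m$, and the same holds for $-\mathbf t$. Since $\binom Nk\ge e^{k\Lambda}\binom Lk$, the choice of $k$ gives

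$$Z\ge2\binom Nk(\tau/4)^{2m}\ge2\binom Lk.$$

The pairs with $n<L$ contribute at most $\binom Lk$ to (5). It follows that

$$\int_{\{n\ge L\}}\binom nk\,d\mathbf u\,d\mathbf v\ge\frac Z2.\tag{6}$$

*Step 3: double counting.* For a convex set $F\subset B$ and $\mathbf u,\mathbf v\in F$, let $\nu_F(\mathbf u,\mathbf v)$ be the largest size of a subset of $F$ that is separated on

$$R(\mathbf u,\mathbf v)=\{i:\ |u_i+v_i|>2-\tau\}.$$

Note that $T\subset R(\mathbf u,\mathbf v)$.

Fix a pair with $n\ge L$, and let $I\subset T$ have $L$ elements. Each member of $G_I$ equals $\boldsymbol\sigma$ at $h$ or more indices of $I$, or equals $-\boldsymbol\sigma$ at $h$ or more indices of $I$. So one of $G_I$ and $-G_I$ has a subset $G_I'$ of size at least $P/2$ whose members all equal $\boldsymbol\sigma$ at $h$ or more indices of $I$.

We count the triples $(I,H,\mathbf g)$ such that $H\subset I\subset T$, $|H|=k$, $|I|=L$, $\mathbf g\in G_I'$, and $\mathbf g=\boldsymbol\sigma$ on $H$. Choosing $I$, then $\mathbf g$, then $H$ shows that there are at least $\binom nL\frac P2\binom hk$ of them.

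On the other hand, fix $H$ and $I$, and let $\mathbf t$ be the restriction of $\boldsymbol\sigma$ to $H$. The possible vectors $\mathbf g$ lie in $F_{\mathbf t}$ and form a set separated on $I$, hence on $R(\mathbf u,\mathbf v)$. Therefore

$$\binom nL\frac P2\binom hk\le\binom{n-k}{L-k}\sum_{\mathbf t:\ \mathbf u,\mathbf v\in F_{\mathbf t}}\nu_{F_{\mathbf t}}(\mathbf u,\mathbf v).\tag{7}$$

The ratios $(L-j)/(h-j)$ are nondecreasing for $0\le j<h$, so

$$\binom Lk\Big/\binom hk\le\binom Lh^{k/h}\le2^{Lk/h}\le16^k.$$

Using also $\binom nL\binom Lk=\binom nk\binom{n-k}{L-k}$, we obtain from (7)

$$\frac P2\binom nk\le16^k\sum_{\mathbf t:\ \mathbf u,\mathbf v\in F_{\mathbf t}}\nu_{F_{\mathbf t}}(\mathbf u,\mathbf v).\tag{8}$$

*Step 4: integration.* Lemma 2 below states that $\int_{F\times F}\nu_F\le e^{3m\sqrt\tau}\operatorname{vol}(F)^2$. Integrate (8) over $\{n\ge L\}$, and apply (6), Lemma 2 and (5):

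$$\frac{PZ}4\le16^k\sum_{\mathbf t}\int_{F_{\mathbf t}\times F_{\mathbf t}}\nu_{F_{\mathbf t}}\le16^k\,e^{3m\sqrt\tau}Z.$$

Since $Z>0$, the number $P$ is at most (4). ∎

We now supply the estimate used in Step 4, keeping the same notation.

**Lemma 2 (Few separated vectors at a typical midpoint)** *For every convex set $F\subset B$ and every $0<\tau\le1$,*

$$\int_{F\times F}\nu_F(\mathbf u,\mathbf v)\,d\mathbf u\,d\mathbf v\le e^{3m\sqrt\tau}\operatorname{vol}(F)^2.$$

**Proof.** We may assume $\operatorname{vol}(F)>0$. For each index set $R$, let $X_R$ be the set of pairs in $F\times F$ with $R(\mathbf u,\mathbf v)=R$, and fix a largest set $\Gamma_R\subset F$ separated on $R$. Consider the finitely many translates

$$X_R+(\tau\mathbf g,-\tau\mathbf g),\qquad R\subset\{1,\dots,N\},\quad\mathbf g\in\Gamma_R.$$

Their volumes add up to the integral in the lemma. We claim that they are pairwise disjoint. Suppose that

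$$(\mathbf u+\tau\mathbf g,\ \mathbf v-\tau\mathbf g)=(\mathbf u'+\tau\mathbf g',\ \mathbf v'-\tau\mathbf g'),$$

where $(\mathbf u,\mathbf v)\in X_R$, $\mathbf g\in\Gamma_R$, $(\mathbf u',\mathbf v')\in X_{R'}$ and $\mathbf g'\in\Gamma_{R'}$. Adding the two components gives $\mathbf u+\mathbf v=\mathbf u'+\mathbf v'$, so $R=R'$. Subtracting them gives

$$2\tau(\mathbf g-\mathbf g')=(\mathbf u'-\mathbf v')-(\mathbf u-\mathbf v).$$

For $i\in R$ we have

$$|u_i-v_i|=2\max(|u_i|,|v_i|)-|u_i+v_i|<\tau,$$

and likewise $|u_i'-v_i'|<\tau$. Thus $|g_i-g_i'|<1$ for all $i\in R$, which forces $\mathbf g=\mathbf g'$ and proves the claim.

All the translates lie in $(F+\tau F)\times(F-\tau F)$. By convexity, the first factor has volume $(1+\tau)^m\operatorname{vol}(F)$.

For the second factor, let $\rho=\sqrt\tau$, $U=(1+\rho)F$ and $V=(\tau+\rho)F$. If $\mathbf w=\mathbf p-\tau\mathbf q$ with $\mathbf p,\mathbf q\in F$, then $\mathbf p+\rho F\subset U\cap(V+\mathbf w)$. By Fubini's theorem,

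$$\operatorname{vol}(U)\operatorname{vol}(V)=\int_E\operatorname{vol}\bigl(U\cap(V+\mathbf w)\bigr)\,d\mathbf w\ge\rho^m\operatorname{vol}(F)\operatorname{vol}(F-\tau F).$$

Hence $\operatorname{vol}(F-\tau F)\le(1+\sqrt\tau)^{2m}\operatorname{vol}(F)$. The lemma follows because $(1+\tau)(1+\sqrt\tau)^2\le e^{3\sqrt\tau}$. ∎

Several classical devices appear above. The pairs with a given midpoint are parametrized by a Macbeath region [15]. The bound on $\operatorname{vol}(F-\tau F)$ is Ruzsa's triangle inequality for volumes (see [16]). The weighting in (5) is in the spirit of dependent random choice [17].

## 4. RANDOM SIGNS AND NOISY DATA

Suppose that, on each support of size $L$, basis pursuit recovers a uniformly random sign pattern with probability at least $2^{-(1-\varepsilon)L}$. Then $P_L(\mathbf A)\ge2^{\varepsilon L}$, and Theorem 1 gives

$$M+1\ \ge\ \frac{\varepsilon L-6}{16}\cdot\frac{\ln(N/L)}{1+\ln\ln(N/L)}.\tag{9}$$

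For fixed $0<\varepsilon\le1$ and $L\to\infty$, this weak requirement can therefore be met with $M=O(L)$ if and only if $N=O(L)$. The $\ell_0$ problem behaves differently: a generic matrix with $2L$ rows makes every $L$-sparse vector the unique sparsest solution, for any $N$ [2, Theorem 1].

The failure on the bad support is not confined to a few entries.

**Theorem 2 (At most about half of the signs are found)** *Let $I$ be given by Theorem 1, and let $\delta>0$. Let $\mathbf x$ have support $I$, arbitrary magnitudes, and independent uniformly random signs. With probability at least $1-2^\beta e^{-2\delta^2L}$, every optimal vector $\mathbf z$ satisfies*

$$\#\{i\in I:\ \operatorname{sign}(z_i)=\operatorname{sign}(x_i)\}<\left(\tfrac12+\delta\right)L.\tag{10}$$

**Proof.** If an optimal $\mathbf z$ violates (10), it has at least $L/2$ nonzero entries in $I$. Then some $\mathbf s\in\mathcal S$ agrees with $\operatorname{sign}(\mathbf x)$ in at least $(\frac12+\delta)L$ places. For a fixed $\mathbf s$, Hoeffding's inequality bounds the probability of this by $e^{-2\delta^2L}$. Sum over $\mathcal S$. ∎

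For fixed $\delta$, the probability tends to one when $L\to\infty$ and $M=o\bigl(L\Lambda/(1+\ln\Lambda)\bigr)$.

The theorem covers noisy data as well. For any $\mathbf y$ and any $\lambda>0$, a minimizer of $\|\mathbf y-\mathbf A\mathbf z\|_2^2+\lambda\|\mathbf z\|_1$ is optimal, since otherwise the second term could be lowered without changing the first. So (10) holds however $\lambda$ is tuned.

The constant $\frac12$ in (10) cannot be reduced. If $\mathbf 1$ is a row of $\mathbf A$, then the positive part of $\mathbf x$ is optimal.

## 5. MATRICES WITH MANY SIGN PATTERNS ON EVERY SUPPORT

We next show that the exponent in Theorem 1 is nearly attained. The construction is a standard random hashing argument.

**Theorem 3 (Many optimal patterns)** *For every $M\ge1$ there is $\mathbf A\in\mathbb R^{M\times N}$ with $P_L(\mathbf A)\ge2$ and*

$$\log_2P_L(\mathbf A)\ge\min\left\{\frac L4,\ \frac M{14\Lambda}\right\}.$$

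**Proof.** Let $r=\lceil2\log_2(eN/L)\rceil\le7\Lambda$ and $q=\lfloor\min\{L/2,\,M/r\}\rfloor$. It suffices to achieve $\log_2P_L\ge\max\{1,(q+1)/2\}$. If $q=0$, a matrix of ones does so.

Otherwise, choose $r$ independent uniformly random maps from $\{1,\dots,N\}$ to $\{1,\dots,q\}$. A given map takes at most $q/2$ values on a given $L$-element set with probability less than $2^q2^{-L}\le2^{-L/2}$. Since $\binom NL2^{-rL/2}\le1$, we can fix the maps so that, on every $L$-element set, one of them takes at least $(q+1)/2$ values.

Let the rows of $\mathbf A$ be the indicator vectors of the $rq\le M$ fibers of these maps, padded with zero rows. Assigning signs to the fibers of one map gives a $\pm1$ vector in the row space. This vector certifies its own restriction to any support. Each support of size $L$ receives at least $2^{(q+1)/2}$ different restrictions. ∎

Theorems 1 and 3, with the trivial bound $2^L$, determine $\max_{\mathbf A}\log_2P_L(\mathbf A)$ within a factor $O(1+\ln\Lambda)$ for all $M$, $L$ and $N\ge eL$.

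The term $\ln\Lambda$ cannot simply be deleted from (3). Let $M\ge4$ be even, let the columns of $\mathbf A$ be all $N=2^M$ sign vectors, and let $L=2^{M/2}$. If the rows have $c$ different restrictions to a set $I$, then $|I|\le2^c$, because the columns are distinct. Each such restriction is an optimal pattern, so $P_L(\mathbf A)\ge M/2$. Here $M/\Lambda$ is constant, and both $\log_2P_L(\mathbf A)$ and $\beta$ have order $\ln\Lambda$.

The patterns in Theorem 3 need not be exact. At the cost of a second logarithm and $2L$ further rows, we can obtain exact ones. We use the following known fact ([3, 4]; see [6, Section 1.2]). There is an absolute constant $C_0$ such that, for $1\le a\le n$, some matrix with $n$ columns and at most $C_0a\ln(en/a)$ rows makes every vector with at most $a$ nonzero entries exact.

**Theorem 4 (Many exact patterns)** *There is an absolute constant $C$ with the following property. For $2\le q\le L$, some matrix with $N$ columns and at most $2L+Cq\ln^2(eN/q)$ rows has at least $2^q$ exact patterns on every support of size $L$. Any $2L$ of its columns are independent.*

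**Proof.** At level $j=0,1,\dots$, cut $\{1,\dots,N\}$ into $N_j=\lceil N/2^j\rceil$ consecutive blocks of length $2^j$, the last possibly shorter. At most $2+\log_2(N/q)$ levels have $N_j\ge q$.

For each such level, take a matrix from the fact above with $n=N_j$ and $a=\min\{2q,N_j\}$. It has at most $2C_0q\ln(eN/q)$ rows. Extend these rows to vectors in $\mathbb R^N$ that are constant on blocks. Let $\mathbf A$ consist of all these rows, together with the rows $(i^d)_{i=1}^N$ for $0\le d\le2L+2q$. The number of rows is as stated, and the Vandermonde rows make any $2L$ columns independent.

Given $I$ with $|I|=L$, take the highest level at which $I$ meets at least $q$ blocks. At this level it meets fewer than $2q$ blocks. Assign arbitrary signs to these blocks. By Lemma 1, the row space contains a vector $\mathbf g$ that equals the assigned signs on these blocks and has $|g_i|<1$ elsewhere.

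By placing roots between blocks, choose a polynomial $p_0$ of degree less than $2q$ such that $\operatorname{sign}p_0(i)=g_i$ on these blocks. Following the polynomial certificates used for nonnegative signals [7, 8], set

$$g_i'=g_i-\gamma\,p_0(i)\prod_{l\in I}(i-l)^2.$$

This vector lies in the row space and equals $\mathbf g$ on $I$. For small $\gamma>0$ it satisfies $|g_i'|<1$ for all $i\notin I$. By Lemma 1, the restriction of $\mathbf g$ to $I$ is an exact pattern. Different assignments give different patterns, and there are at least $2^q$ assignments. ∎

For example, if $N$ is a fixed power $L^\alpha$ with $\alpha>1$, then $3L$ rows can give $2^{\Omega(L/\ln^2L)}$ exact patterns on every support. By Theorem 1, they cannot give more than $2^{O(L\ln\ln L/\ln L)}$.

## 6. SIGN PATTERNS AFTER A TRANSFORMATION

Let $\mathbf D\in\mathbb R^{J\times N}$ have full row rank, and consider the problem treated in [2, Section 6]:

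$$\min\ \|\mathbf D\mathbf z\|_1\ \text{ subject to }\ \mathbf A\mathbf z=\mathbf A\mathbf x.\tag{11}$$

If $\mathbf x$ solves (11), the subgradient condition gives $\mathbf g\in[-1,1]^J$ that equals $\operatorname{sign}(\mathbf D\mathbf x)$ on the support of $\mathbf D\mathbf x$, with $\mathbf D^{\mathsf T}\mathbf g$ in the row space of $\mathbf A$. Since $\mathbf D^{\mathsf T}$ is injective, the last condition defines a subspace of $\mathbb R^J$ of dimension at most $M$. Let $\tilde{\mathbf A}\in\mathbb R^{M\times J}$ have this subspace as its row space. By Lemma 1, $\mathbf D\mathbf x$ is optimal for $\tilde{\mathbf A}$.

Theorems 1 and 2 therefore hold for the patterns of $\mathbf D\mathbf x$, with $J$ in place of $N$. For one-dimensional total variation, $J=N-1$. Whatever the measurement matrix, there are then $L$ jump locations at which at most $2^\beta$ of the $2^L$ sequences of upward and downward jumps can be recovered.

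## 7. CONCLUSION

The number of sign bits that $\ell_1$ optimality can guarantee on every support has order $\min\{L,\,1+M/\ln(N/L)\}$, up to a factor $O(1+\ln\ln(N/L))$. Any fixed fraction of the sign bits therefore costs almost as many rows as all of them, for every overcomplete basis and also for total variation.

Two gaps remain. The double logarithm is absent from the known bound for all $2^L$ patterns [5, 6], and our example showing its necessity has $L$ much larger than $M$. We do not know whether it is needed in (9). For exact patterns with far fewer than $L\ln(N/L)$ rows, we do not know whether the squared logarithm in Theorem 4 can be reduced.
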